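\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\Proof{\noindent{\bf Proof.}~}
\def\qed{\hfill$\square$\smallskip}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\ep{\varepsilon}
\def\gE{\gamma_{\mathrm{E}}}

\begin{document}

\begin{frontmatter}

\title{Moment and Almost Sure Growth Rates of Linear Stochastic Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second moment of a linear stochastic delay differential equation is governed by a characteristic function. We show that it also controls the other moments and the sample paths. For It\^{o} equations in $\R^N$ with constant coefficients, one discrete delay and a deterministic initial function, we prove a reverse H\"older inequality whose constant does not depend on the delayed coefficients. No non-degeneracy is assumed. When there is no additive noise, we deduce that the solution segment has an exact exponential growth rate in every moment and a non-random almost sure rate. For each order, at most $N$ finite rates occur besides the real parts of the deterministic characteristic roots, and a solution that decays superexponentially with positive probability vanishes in finite time. If, in addition, the noise involves only the delayed state, the almost sure rate lies below the root mean square rate by at most $(\gE+\log2)/(2\tau)\approx0.635/\tau$, where $\tau$ is the delay and $\gE$ is Euler's constant. This constant, like its analogue for any two moments, is the best one valid in all dimensions.
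\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear stochastic delay differential equation may be stable in the second moment, in some other moment, or almost surely, and these notions do not agree. For general systems only the first is described by a characteristic equation. This paper asks how much that equation says about the other two.

We consider the It\^{o} equation
\begin{equation}\label{sdde}
dx(t)=[Ax(t)+Bx(t-1)]\,dt+\sum_{k=1}^K[\mu_k+C_kx(t)+D_kx(t-1)]\,dW_k(t).
\end{equation}
Here $A,B,C_k,D_k$ are real $N\times N$ matrices, $\mu_k\in\R^N$, and the $W_k$ are independent Wiener processes. Initial functions are always deterministic. An equation with delay $\tau$ takes this form after a change of time scale, which multiplies all growth rates by $\tau$. We call \eqref{sdde} \textit{homogeneous} if all $\mu_k$ vanish, and we say that the noise is \textit{purely delayed} if all $C_k$ vanish.

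The second moment of scalar equations was analysed by Lei and Mackey \cite{LeiM} and by Appleby, Mao and Riedle \cite{AMR}. Wang, Li and Lei \cite{WLL}, whose paper is our starting point, defined $p^{\mathrm{th}}$ moment boundedness of \eqref{sdde} for all $p\geq2$ and constructed a characteristic function for $p=2$. Appleby and Tai \cite{AT} recently obtained precise second moment asymptotics when $B=0$. These results rest on the It\^{o} isometry, which is special to $p=2$.

Less is known about sample paths. Without delay, the almost sure rate and its link to small moments were found, under non-degeneracy conditions, by Khasminskii \cite{Kh} and Arnold \cite{Arnold}. For random matrix products, Furstenberg and Kifer \cite{FK} described how the rate depends on the initial vector. With delay, Mohammed and Scheutzow \cite{MS} constructed a Lyapunov spectrum for equations that generate a continuous semiflow. This property already fails for $dx(t)=x(t-1)\,dW(t)$. For that equation Scheutzow \cite{Sch} proved that all nonzero initial functions give the same finite, non-random rate, and he suggested that his method should extend to multidimensional equations. Ghani Varzaneh, Riedel and Scheutzow \cite{GRS} later obtained a Lyapunov spectrum for multidimensional equations with delayed noise from a multiplicative ergodic theorem. The filtration in such a theorem is random, so it does not by itself identify the rate that belongs to a given initial function.

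Our basic result is a reverse H\"older inequality for every solution of \eqref{sdde} (Theorem \ref{Thm-RH}). For the homogeneous equation it has the following consequences, with no condition on the coefficients. We write $x_t$ for the solution segment.
\begin{enumerate}
\item[(a)] The limit $\lambda_p=\lim\,(pt)^{-1}\log E|x_t|^p$ exists for every $p>0$, and $t^{-1}\log|x_t|$ converges almost surely to the constant $\lambda_0=\lim_{p\downarrow0}\lambda_p$ (Theorem \ref{Thm-rate}).
\item[(b)] As the initial function varies, each $\lambda_p$ takes at most $N$ finite values other than real parts of deterministic characteristic roots (Theorem \ref{Thm-class}).
\item[(c)] If $\lambda_0=-\infty$, the solution vanishes from time $(N+1)(N+2)$ on (Theorem \ref{Thm-small}). This is a stochastic counterpart of Henry's theorem on small solutions \cite{Henry}.
\item[(d)] If the noise is purely delayed and the rates are finite, then
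\begin{equation}\label{main}
0\leq\lambda_2-\lambda_0\leq\tfrac12(\gE+\log2)=0.6351\ldots,
\end{equation}
and there is a similar bound for any two orders (Theorem \ref{Thm-univ}). No smaller constants are valid in all dimensions (Theorem \ref{Thm-sharp}).
\end{enumerate}
For purely delayed noise, the characteristic function of \cite{WLL} therefore locates the almost sure rate within an interval of fixed length, whatever the dimension and the noise intensity.

The method is to freeze the noise outside one delay interval, compare moments within that interval, and multiply the estimates by Minkowski's inequality. The last step is the usual tensorization argument for hypercontractivity \cite{KW}. Barvinok \cite{Barvinok} used such an iteration, with the constant in \eqref{main}, for functions that are quadratic in each of several Gaussian vectors. The same constant separates strict from second order stationarity of the ARCH(1) model \cite{Nelson}. The main work here is to obtain an estimate on one interval when $C_k\neq0$, to derive (a)--(c) without a semiflow, and to show that an autonomous equation can approach the extremal constants.

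The paper proceeds as follows. Section 2 fixes notation and recalls known facts. Section 3 treats general coefficients, and Section 4 specializes to purely delayed noise. Three technical proofs are placed in the appendices.

\section{Preliminaries}

We write $|\cdot|$ for the norm of any separable Hilbert space. For a random element $F$ of such a space,
$$
\|F\|_p=(E|F|^p)^{1/p}\quad(p>0),\qquad \|F\|_0=\exp E\log|F|=\lim_{p\downarrow0}\|F\|_p .
$$
The letter $c$ denotes constants that may change from line to line.

The state space is $\cH=\R^N\times L^2([-1,0],\R^N)$, and the state of a path $x$ is $x_t=(x(t),x(t+\cdot))$. For $v\in\R^N$ we put $\iota v=(v,0)\in\cH$. The deterministic equation
\begin{equation}\label{dde}
m'(t)=Am(t)+Bm(t-1)
\end{equation}
generates a strongly continuous semigroup $T(t)$ on $\cH$. Its fundamental matrix $X(t)$ vanishes for $t<0$ and equals $e^{At}$ on $[0,1]$. Let $h(z)=\det(zI-A-Be^{-z})$, and let $\alpha_0$ be the largest real part of a zero of $h$.

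\begin{theorem}[\cite{Hale,Henry}]\label{Thm-det}
Let $m$ be a solution of \eqref{dde}.
\begin{enumerate}
\item[\textnormal{(i)}] We have $\|T(t)\|=O(e^{\alpha t})$ for $\alpha>\alpha_0$. For every real $\alpha$, $m_t$ equals $O(e^{\alpha t})$ plus a finite sum of terms $e^{zt}w(t)$, where $h(z)=0$ and $w$ is a vector-valued polynomial.
\item[\textnormal{(ii)}] If $e^{ct}m(t)\to0$ for every $c$, then $m(t)=0$ for $t\geq N+1$.
\end{enumerate}
\end{theorem}

These facts are usually stated for continuous initial functions. We apply them from time $1$ on, which the bound in (ii) allows for.

Let $x^\phi$ be the solution of the homogeneous equation with initial state $\phi\in\cH$, and let $y$ be the solution of \eqref{sdde} with initial state $0$. The general solution is $x=x^\phi+y$. Existence, uniqueness and the strong Markov property are standard \cite{Mohammed}. The Burkholder--Davis--Gundy and Gronwall inequalities give
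\begin{equation}\label{apriori}
\Big\|\sup_{t\leq t_0}|x_t^\phi|\Big\|_p\leq c(p,t_0)\,|\phi| .
\end{equation}
Let $\omega_1$ and $\omega_2$ denote the increments of $W$ before and after a time $r$. The map $\psi\mapsto x_t^\psi$ is bounded and linear into $L^2$. Hence the Markov property gives, for square integrable $\xi=\xi(\omega_1)$,
\begin{equation}\label{average}
x_t^\chi(\omega_2)=E_{\omega_1}\big[\xi(\omega_1)\,x^\phi_{r+t}(\omega_1,\omega_2)\big],\qquad\text{where }\chi=E[\xi x_r^\phi].
\end{equation}

The mean $m=Ex$ of a solution satisfies \eqref{dde}. Put
$$
u_k(t)=\mu_k+C_kx(t)+D_kx(t-1),\quad f_k=Eu_k,\quad G_k(t)=C_kX(t)+D_kX(t-1).
$$
Variation of constants gives
\begin{align}
x_t&=m_t+\sum_k\int_0^tT(t-s)\iota u_k(s)\,dW_k(s),\label{voc}\\
u_k(t)&=f_k(t)+\sum_l\int_0^tG_k(t-s)u_l(s)\,dW_l(s).\label{volterra}
\end{align}
Iterating \eqref{volterra} yields the Wiener chaos expansion. For $n\geq1$, the component of $x_t$ of order $n$ is the sum over $k_1,\dots,k_n$ of the iterated integrals, over $0<t_1<\dots<t_n<t$, of the kernels
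\begin{equation}\label{kernel}
T(t-t_n)\iota\,G_{k_n}(t_n-t_{n-1})\cdots G_{k_2}(t_2-t_1)f_{k_1}(t_1).
\end{equation}
The functions $G_k$ are right continuous, and
\begin{equation}\label{short}
G_k(s)=C_ke^{As},\qquad 0\leq s<1.
\end{equation}

For a real Wiener functional $F$ with chaos components $F_n$, and $R\geq1$, let
$$
\|F\|_{(R)}^2=\sum_{n\geq0}R^{2n}\|F_n\|_2^2 .
$$
The hypercontractivity theorem \cite{Janson} states that $\|F\|_p\leq\|F\|_{(R)}$ for $p\leq R^2+1$.

\section{Growth rates of solutions--General cases}

\subsection{Comparison of moments}

\begin{theorem}\label{Thm-RH}
For each $p_0\geq2$ there is a constant $\kappa$, depending only on $A$, $C_1,\dots,C_K$ and $p_0$, with the following property. Let $x$ be a solution of \eqref{sdde}, let $t>0$, and let $F$ be one of $x(t)$, $x(t)-Ex(t)$ and $x_t$. Then
\begin{enumerate}
\item[\textnormal{(i)}] $\|F\|_p\leq e^{\kappa(p-q)\lceil t\rceil}\|F\|_q$ for $0\leq q\leq p\leq p_0$;
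\item[\textnormal{(ii)}] either $F=0$ almost surely, or $\big\|\log|F|-E\log|F|\big\|_4\leq\kappa\sqrt{\lceil t\rceil}$.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. Consider the real square integrable functionals of $W|_{[0,1]}$ whose kernels of all orders $n\geq2$ have the form
\begin{equation}\label{Sform}
\ell^{k_1,k_n}_{t_1,t_n}\Big(e^{A(t_n-t_{n-1})}C_{k_{n-1}}e^{A(t_{n-1}-t_{n-2})}\cdots C_{k_2}e^{A(t_2-t_1)}\Big).
\end{equation}
Here $\ell^{j,k}_{s,t}$ is a measurable family of linear functionals on the $N\times N$ matrices, the same for all $n$. For $n=2$ the argument is $e^{A(t_2-t_1)}$, and the kernels of orders $0$ and $1$ are arbitrary. These functionals form a linear space. Its closure in $L^2$ is denoted by $\cS$, and depends only on $A$ and the $C_k$.

\begin{lemma}\label{Lem-section}
Let $J\subset[0,t]$ be an interval of length at most $1$, and let $\psi\in\cH$. For almost every value of the increments of $W$ outside $J$, the variable $\langle\psi,x_t\rangle$, as a functional of the increments in $J$ shifted to start at time $0$, belongs to $\cS$. If all $C_k$ vanish, this functional has no chaos components of order $n\geq2$.
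\end{lemma}

\Proof
In \eqref{kernel}, fix the times outside $J$ together with their indices. Suppose that at least two times $t_a<\dots<t_b$ lie in $J$. By \eqref{short}, the factors that join them multiply to
$$
C_{k_b}e^{A(t_b-t_{b-1})}C_{k_{b-1}}\cdots C_{k_{a+1}}e^{A(t_{a+1}-t_a)} .
$$
The remaining factors involve the times and indices in $J$ only through $t_a$, $k_a$ and $t_b$. So the kernel has the form \eqref{Sform} in the variables inside $J$, and it is zero if all $C_k$ vanish.

By Fubini's theorem, $\langle\psi,x_t\rangle$ is orthogonal to every product of an element of $\cS^\perp$ with a square integrable functional of the outside increments. Testing against a countable basis of $\cS^\perp$ gives the first claim. The second follows in the same way.
\qed

\begin{lemma}\label{Lem-double}
For every $R\geq1$ there is $M=M(A,C_1,\dots,C_K,R)$ such that $\|F\|_{(R)}\leq M\|F\|_2$ for all $F\in\cS$.
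\end{lemma}

\begin{lemma}\label{Lem-ball}
Let $R=e^{12}$ and $M\geq1$. There are $c_1,c_2>0$, depending only on $M$, such that every real Wiener functional with $\|F\|_2=1$ and $\|F\|_{(R)}\leq M$ satisfies
$$
P(|F|\leq e^{-s})\leq c_1e^{-c_2\sqrt s},\qquad s\geq0.
$$
\end{lemma}

These two lemmas are proved in Appendices A and B.

\begin{lemma}\label{Lem-tensor}
Let $0\leq q<p$, and let $f\geq0$ be an $L^p$ function on a product of $n$ probability spaces. Suppose that $\|f\|_p\leq c\|f\|_q$ in each variable separately, for almost all values of the others. Then $\|f\|_p\leq c^n\|f\|_q$.
\end{lemma}

\Proof
Let $a$ denote the first $n-1$ variables and $b$ the last. By induction and Minkowski's integral inequality,
$$
\|f\|_p\leq c^{n-1}\big\|\|f\|_{L^q(a)}\big\|_{L^p(b)}\leq c^{n-1}\big\|\|f\|_{L^p(b)}\big\|_{L^q(a)}\leq c^n\|f\|_q .
$$
For $q=0$, the middle inequality is the limit of those for $q>0$.
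\qed

\noindent\textit{Proof of Theorem \ref{Thm-RH}.}
First let $Z$ be a Hilbert space valued functional with $\|Z\|_2=1$ whose coordinates lie in $\cS$. Write $|Z|^2=\sum_i\pi_iZ_i^2$, where $Z_i\in\cS$, $\|Z_i\|_2=1$, $\pi_i>0$ and $\sum\pi_i=1$. Lemma \ref{Lem-double} and hypercontractivity give $\|Z\|_{2p_0}\leq c$. Since the logarithm is concave, $\log|Z|\geq\sum\pi_i\log|Z_i|$. Lemma \ref{Lem-ball} then bounds the negative part of $\log|Z|$ in $L^4$, and so
\begin{equation}\label{logmoment}
\big\|\log|Z|\big\|_4\leq c .
\end{equation}
For $0\leq r\leq p_0$, the function $\varphi(r)=\log E|Z|^r$ therefore satisfies
$$
0\leq\varphi''(r)\leq\frac{E\big[|Z|^r\log^2|Z|\big]}{E|Z|^r}\leq c,
$$
by the Cauchy--Schwarz inequality in the numerator and Jensen's inequality in the denominator. As $\log\|Z\|_p=\int_0^1\varphi'(ps)\,ds$, we obtain
\begin{equation}\label{oneblock}
\|Z\|_p\leq e^{c(p-q)}\|Z\|_q,\qquad 0\leq q\leq p\leq p_0 .
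\end{equation}
All these constants depend only on $A$, the $C_k$ and $p_0$.

Now divide $[0,t]$ into $n=\lceil t\rceil$ intervals of length at most $1$. By Lemma \ref{Lem-section}, \eqref{oneblock} applies to $F$ as a functional of the noise in each interval. Lemma \ref{Lem-tensor} gives (i).

If $\|F\|_2>0$, then $\|F\|_0>0$ by (i), so $Y=\log|F|$ is integrable. Let $E_j$ denote integration over the noise in the $j^{\mathrm{th}}$ interval. By \eqref{logmoment}, $\|Y-E_jY\|_4\leq c$. Conditioning $Y-E_jY$ on the first $j$ intervals gives the martingale differences of $Y-EY$. Burkholder's inequality now yields (ii).
\qed

Applying Lemma \ref{Lem-tensor} only to the noise before time $r$, we also obtain, for every $p\geq0$ and almost every $\omega_2$,
\begin{equation}\label{partial}
\|x_{r+t}(\cdot,\omega_2)\|_2\leq e^{2\kappa\lceil r\rceil}\|x_{r+t}(\cdot,\omega_2)\|_p .
\end{equation}
The constant here does not depend on $t$.

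\subsection{Existence of the growth rates}

\begin{theorem}\label{Thm-rate}
For every $\phi\in\cH$ and $p\geq0$, the limit
$$
\lambda_p(\phi)=\lim_{t\to\infty}\frac1t\log\|x_t^\phi\|_p\in[-\infty,\infty)
$$
exists, and
\begin{equation}\label{as}
\lim_{t\to\infty}\frac1t\log|x_t^\phi|=\lambda_0(\phi)\qquad\text{almost surely}.
\end{equation}
With $\kappa$ as in Theorem \ref{Thm-RH},
\begin{equation}\label{lip}
\lambda_q(\phi)\leq\lambda_p(\phi)\leq\lambda_q(\phi)+\kappa(p-q),\qquad0\leq q\leq p\leq p_0.
\end{equation}
\end{theorem}

The supremum of $|x(s)|$ over $[t-1,t]$ lies between $|x_t|/\sqrt2$ and $\sup_{t-1\leq s\leq t}|x_s|$. Thus \eqref{as} also holds in the supremum norm.

\begin{definition}
A closed subspace $\cV\subset\cH$ is invariant if $x_t^\psi\in\cV$ almost surely for all $\psi\in\cV$ and $t\geq0$. For such a subspace and $p>0$, we put
$$
S_p(t;\cV)=\sup\{\|x_t^\psi\|_p:\psi\in\cV,\ |\psi|\leq1\}.
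$$
\end{definition}

The function $S_p(\cdot;\cV)$ is locally bounded and, by the Markov property, submultiplicative. Hence $t^{-1}\log S_p(t;\cV)$ converges to its infimum, which we denote by $\lambda_p(\cV)$.

\begin{lemma}\label{Lem-compact}
Let $\cV$ be invariant, let $\cV_0$ be a dense linear subspace of $\cV$, and let $p,\ep>0$. There are finitely many $\chi_i\in\cV_0$ and a constant $c$ such that
$$
S_p(t+2;\cV)\leq c\sum_i\|x_t^{\chi_i}\|_p+\ep S_p(t;\cV),\qquad t\geq0.
$$
\end{lemma}

\Proof
Let $\psi\in\cV$ with $|\psi|\leq1$. By \eqref{apriori} and the equation,
$$
\|x^\psi(t)-x^\psi(s)\|_{\max(p,2)}\leq c|t-s|^{1/2},\qquad s,t\in[1,2].
$$
Let $\Pi$ be the finite rank projection of $\cH$ that keeps the first component and averages the second over a partition. For a fine partition, $\|x_2^\psi-\Pi x_2^\psi\|_p$ is as small as we wish, uniformly in $\psi$.

Choose an orthonormal basis $\chi_1,\chi_2,\dots$ of $\cV$ in $\cV_0$. Let $Q_j$ be the orthogonal projection onto the closed span of the $\chi_i$ with $i>j$. Since $\|Q_j\Pi\|\to0$, the quantity $\|Q_jx_2^\psi\|_p$ tends to $0$ uniformly in $\psi$. For every $\zeta\in\cV$, linearity gives
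$$
\|x_t^\zeta\|_p\leq c(p,j)\,|\zeta|\sum_{i\leq j}\|x_t^{\chi_i}\|_p+c(p)\,|Q_j\zeta|\,S_p(t;\cV).
$$
Put $\zeta=x_2^\psi$, take $L^p$ norms using the Markov property, and choose $j$ large.
\qed

For a finite set $\Psi\subset\cH$, let $\cV_0(\Psi)$ be the span of the vectors $\chi=E[\xi x_r^\phi]$ in \eqref{average}, with $\phi\in\Psi$ and $r\geq0$. Its closure $\cV(\Psi)$ is the smallest closed subspace that contains every such $x_r^\phi$ almost surely. By \eqref{average} it is invariant, so it is the smallest invariant subspace containing $\Psi$.

\begin{lemma}\label{Lem-cyclic}
Let $p>0$ and $s(t)=\sum_{\phi\in\Psi}\|x_t^\phi\|_p$. Then $t^{-1}\log s(t)\to\lambda_p(\cV(\Psi))$.
\end{lemma}

\Proof
Write $S(t)=S_p(t;\cV(\Psi))$ and $\lambda=\lambda_p(\cV(\Psi))$. Since $s(t)\leq cS(t)$, we need only a lower bound, and we may assume $\lambda>-\infty$. For $\chi=E[\xi x_r^\phi]$, we use \eqref{average}, the Cauchy--Schwarz inequality, \eqref{partial} and \eqref{apriori} in turn to get
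$$
\|x_t^\chi\|_p\leq\|\xi\|_2\,e^{2\kappa\lceil r\rceil}\|x^\phi_{r+t}\|_p\leq c\,\|x_t^\phi\|_p ,
$$
with $c$ independent of $t$. Lemma \ref{Lem-compact} with $\ep=e^{2(\lambda-1)}$ therefore gives $S(t+2)\leq cs(t)+\ep S(t)$. As $s(t+2)\leq cs(t)$, iteration yields
$$
e^{\lambda(t+2n)}\leq S(t+2n)\leq c^ns(t)+e^{2n(\lambda-1)}S(t).
$$
Fix $\delta>0$ and take $n=\lceil\delta t\rceil$. Since $S(t)=e^{\lambda t+o(t)}$, the last term is eventually at most half of the left side. Hence $s(t)\geq\frac12c^{-n}e^{\lambda(t+2n)}$ for large $t$. Letting $\delta\to0$ completes the proof.
\qed

\noindent\textit{Proof of Theorem \ref{Thm-rate}.}
For $p>0$ the limit exists by Lemma \ref{Lem-cyclic}. Theorem \ref{Thm-RH}(i), with $q=0$ and $p\downarrow0$, shows that it exists for $p=0$ as well. The same inequality gives \eqref{lip}.

Write $x=x^\phi$. If $x_n=0$ almost surely for some $n$, then \eqref{as} is trivial. Otherwise Theorem \ref{Thm-RH}(ii) and the Borel--Cantelli lemma give \eqref{as} along the integers. By \eqref{apriori}, the event $\sup_{n\leq t\leq n+1}|x_t|>n|x_n|$ has probability $O(n^{-2})$. This proves the upper bound in \eqref{as}.

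For the lower bound, let $a<\lambda_0(\phi)$. Apply \eqref{apriori} at the first time in $[n,n+1]$ at which $|x_t|\leq e^{an}$. This gives
$$
P\Big(\min_{n\leq t\leq n+1}|x_t|\leq e^{an},\ |x_{n+1}|>ne^{an}\Big)=O(n^{-2}).
$$
Almost surely the second inequality holds for all large $n$, so the first fails for all large $n$.
\qed

\subsection{Dependence on the initial function}

\begin{definition}
The noise space of a solution of \eqref{sdde} is the smallest subspace of $\R^N$ that contains $f_k(t)$ for all $k$ and almost all $t\geq0$, and that is mapped into itself by every $G_k(t)$. The noise space of $x^\phi$ is denoted by $U(\phi)$.
\end{definition}

The noise space is computed from solutions of the deterministic equation \eqref{dde}. It is $\{0\}$ exactly when the solution is non-random. The exponential solutions described by Assumption H of \cite{WLL} are examples.

\begin{theorem}\label{Thm-class}
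For each $\phi\in\cH$ there is $a(\phi)$, equal to $-\infty$ or to the real part of a zero of $h$, such that for all $p\geq0$
\begin{equation}\label{class}
\lambda_p(\phi)=\max\Big\{a(\phi),\ \max_{v\in U(\phi)}\lambda_p(\iota v)\Big\}.
\end{equation}
Moreover, for each $p\geq0$:
\begin{enumerate}
\item[\textnormal{(i)}] $\lambda_p$ takes at most $N$ finite values that are not real parts of zeros of $h$;
\item[\textnormal{(ii)}] the top rate $\Lambda_p=\sup_\phi\lambda_p(\phi)$ equals $\max_{v\in\R^N}\lambda_p(\iota v)$, and for $p>0$ it equals $\lambda_p(\cH)$;
\item[\textnormal{(iii)}] $\lambda_p(\phi)=\Lambda_p$ whenever $U(\phi)=\R^N$. For $N=1$ this covers every solution that is not deterministic.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{Lem-noise}
Let $x$ be a solution of \eqref{sdde} with noise space $U$. Then $u_k(t)\in U$ for almost every $(t,\omega)$. A closed subspace of $\cH$ that contains each $x_t$ almost surely contains $\iota U$. An invariant subspace that contains $\iota\R^N$ equals $\cH$.
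\end{lemma}

\Proof
By \eqref{volterra}, the chaos kernels of the $u_k(t)$ are the products of matrices $G_l(s)$ applied to vectors $f_j(s')$. Since the $G_l$ are right continuous, $U$ is the smallest subspace that contains every $u_k(t)$ for almost all $(t,\omega)$.

Suppose $\langle\psi,x_t\rangle=0$ almost surely for each $t$. By \eqref{voc} and the It\^{o} isometry, for almost every $(s,\omega)$ we have $\langle\psi,T(t-s)\iota u_k(s)\rangle=0$ for all rational $t>s$. Letting $t\downarrow s$ gives $\psi\perp\iota U$.

An invariant subspace is preserved by $T(t)$, because $T(t)\phi=Ex_t^\phi$. Let $(\psi^0,\psi^1)$ be orthogonal to $T(t)\iota v$ for all $v$ and all $t\in[0,1]$. Taking $t=0$ gives $\psi^0=0$. Then $\int_{-t}^0e^{A^\top\theta}\psi^1(\theta)\,d\theta=0$ for all $t\in[0,1]$, so $\psi^1=0$.
\qed

\noindent\textit{Proof of Theorem \ref{Thm-class}.}
Let $p>0$. Choose a basis $v_i$ of $U(\phi)$ and put $\cW=\cV(\{\iota v_i\})$. Lemma \ref{Lem-noise} gives $\cW\subset\cV(\{\phi\})$. By Lemma \ref{Lem-cyclic},
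$$
\max_{v\in U(\phi)}\lambda_p(\iota v)=\max_i\lambda_p(\iota v_i)=\lambda_p(\cW)\leq\lambda_p(\phi).
$$
Let $Q$ be the orthogonal projection onto $\cW^\perp$. The integrands in \eqref{voc} lie in $\cW$, so $Qx_t^\phi=Qm_t$. Therefore
$$
a(\phi):=\limsup_{t\to\infty}t^{-1}\log|Qm_t|\leq\lambda_p(\phi).
$$
By Theorem \ref{Thm-det}(i), $a(\phi)$ is $-\infty$ or the real part of a zero of $h$.

For the opposite inequality in \eqref{class}, put $\psi_j=Qm_j$. Since $x_j^\phi-\psi_j$ lies in the invariant subspace $\cW$, the Markov property gives $Qx_1^{\psi_j}=\psi_{j+1}$. Thus $x_1^{\psi_j}-\psi_{j+1}$ lies in $\cW$ and has $L^p$ norm at most $c|\psi_j|$. With $r=\min(p,1)$, it follows that
$$
\|x_{n-j}^{\psi_j}\|_p^r\leq\|x_{n-j-1}^{\psi_{j+1}}\|_p^r+\big(c|\psi_j|\,S_p(n-j-1;\cW)\big)^r,\qquad0\leq j<n.
$$
Sum over $j$ and use $\phi-\psi_0\in\cW$. This gives $\lambda_p(\phi)\leq\max\{a(\phi),\lambda_p(\cW)\}$, which proves \eqref{class} for $p>0$.

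For a basis $e_i$ of $\R^N$, Lemma \ref{Lem-noise} gives $\cV(\{\iota e_i\})=\cH$. Together with Lemma \ref{Lem-cyclic} this proves (ii), and (iii) follows from \eqref{class}. All the maxima may be taken over a fixed finite basis, so \eqref{class}, (ii) and (iii) pass to the limit $p\downarrow0$. Finally, the sets $\{v:\lambda_p(\iota v)\leq b\}$ are nested subspaces of $\R^N$; for $p=0$ this follows from \eqref{as}. Hence $\lambda_p(\iota v)$ takes at most $N$ finite values, which is (i).
\qed

\subsection{The characteristic function and small solutions}

For real $z>2\alpha_0$, define an operator on the symmetric $N\times N$ matrices, and its characteristic function, by
$$
\cK(z)Z=\sum_k\int_0^\infty e^{-zt}G_k(t)ZG_k(t)^\top dt,\qquad H(z)=\det(I-\cK(z)).
$$
This is the characteristic function of \cite[Section 3]{WLL}, restricted to symmetric matrices. The operator used there is conjugate to $\cK(z)$ wherever it is defined. Let $\beta$ be the supremum of $2\alpha_0$ and the real zeros of $H$ in $(2\alpha_0,\infty)$. The next statement is a form of the second moment criteria in \cite{AMR,AT,WLL}, and we include its short proof.

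\begin{proposition}\label{Prop-beta}
$\Lambda_2=\beta/2$.
\end{proposition}

\Proof
Taking means shows that $\Lambda_2\geq\alpha_0$. For the solution $x^{\iota v}$ we have $f_k(t)=G_k(t)v$, so the chaos expansion gives
\begin{equation}\label{series}
\sum_k\int_0^\infty e^{-zt}E\big[u_k(t)u_k(t)^\top\big]dt=\sum_{n\geq1}\cK(z)^n(vv^\top).
\end{equation}
Let $\rho(z)$ be the spectral radius of $\cK(z)$. If $z>2\Lambda_2$, the series converges for every $v$, so $\rho(z)<1$ and $H(z)\neq0$. Conversely, if $z>2\alpha_0$ and $\rho(z)<1$, then \eqref{voc} shows that $\int_0^\infty e^{-zt}E|x_t^{\iota v}|^2dt<\infty$ for every $v$. Then $z\geq2\Lambda_2$ by Theorem \ref{Thm-class}(ii).

If $\Lambda_2>\alpha_0$, continuity therefore gives $\rho(2\Lambda_2)=1$. Since $\cK(z)$ preserves the cone of positive semidefinite matrices, $\rho(z)$ is an eigenvalue. Hence $H(2\Lambda_2)=0$.
\qed

In particular, \eqref{lip} gives $\beta/2-2\kappa\leq\Lambda_0\leq\beta/2$, so the top almost sure rate is always finite. With Theorem \ref{Thm-class}(iii), this contains the main theorem of \cite{Sch}. For individual solutions we have the following.

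\begin{theorem}\label{Thm-small}
Suppose that $\lambda_0(\phi)=-\infty$ or, equivalently, that with positive probability $e^{ct}x^\phi(t)\to0$ for every $c$. Then almost surely $x^\phi(t)=0$ for all $t\geq(N+1)(N+2)$.
\end{theorem}

\Proof
The two hypotheses are equivalent by \eqref{as}. Let $U=U(\phi)$. By \eqref{lip} and \eqref{class}, $\lambda_2(\phi)=-\infty$ and $\lambda_2(\iota v)=-\infty$ for $v\in U$. Theorem \ref{Thm-det}(ii) applies to the means, so $m(t)$ and $X(t)|_U$ vanish for $t\geq N+1$. Hence $f_k(t)$ and $\bar G_k(t):=G_k(t)|_U$ vanish for $t\geq N+2$.

The operator $\bar\cK(z)=\sum_k\int_0^\infty e^{-zt}\bar G_k(t)\otimes\bar G_k(t)\,dt$ on $U\otimes U$ is thus defined for every real $z$. For $v\in U$, the identity \eqref{series} holds with $\bar\cK(z)$, and its left side is finite. So $\bar\cK(z)^n(v\otimes v)\to0$. By the Cauchy--Schwarz inequality, $\bar\cK(z)^n(v\otimes w)\to0$ for all $v,w\in U$. All eigenvalues of $\bar\cK(z)$ therefore lie in the unit disc. For each $n\geq1$ we obtain
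$$
\sum_{k_1,\dots,k_n}\int e^{-z(s_1+\dots+s_n)}\big(\mathrm{tr}\,[\bar G_{k_n}(s_n)\cdots\bar G_{k_1}(s_1)]\big)^2ds=\mathrm{tr}\,\bar\cK(z)^n\leq N^2 .
$$
Let $z\to-\infty$. The traces under the integral must vanish almost everywhere, and hence everywhere by right continuity.

Every element of the semigroup generated by the $\bar G_k(s)$ now has powers of trace zero, so it is nilpotent. By Levitzki's theorem \cite{RR}, a semigroup of nilpotent matrices is strictly triangular in some basis. Hence every product of $N$ of the matrices $\bar G_k(s)$ is zero.

The kernels of $x^\phi(t)$ are given by \eqref{kernel} with $X(t-t_n)$ in place of $T(t-t_n)\iota$. They vanish for $n>N$. For $n\leq N$ they vanish unless each of $t_1,t_2-t_1,\dots,t-t_n$ is less than $N+2$, which requires $t<(N+1)(N+2)$.
\qed

\subsection{Boundedness of the $p^{\mathrm{th}}$ moment}

We now restore the additive noise. The next theorem includes the critical case $\Lambda_p=0$.

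\begin{theorem}\label{Thm-bound}
Let $p\geq2$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\Lambda_p<0$, every solution of \eqref{sdde} satisfies $\sup_t\|x(t)\|_p<\infty$.
\item[\textnormal{(ii)}] Assume that no proper subspace of $\R^N$ contains all $\mu_k$ and is mapped into itself by all $G_k(t)$. If $\Lambda_p\geq0$, the solution $y$, which has mean zero, satisfies $\sup_t\|y(t)\|_p=\infty$.
\end{enumerate}
Here the suprema are over $t\geq0$.
\end{theorem}

\Proof
By linearity, $y_{r+t}(\omega_1,\omega_2)-y_t(\omega_2)$ is the homogeneous solution started from $y_r(\omega_1)$ and run for time $t$. Hence
$$
\|y_{t+1}\|_p\leq\|y_t\|_p+S_p(t;\cH)\|y_1\|_p ,
$$
and (i) follows from Theorem \ref{Thm-class}(ii).

For (ii), suppose that $\|y(t)\|_p$ is bounded. Then so is $\|y_t\|_p$. Extend $W$ to negative times, and let $Z_t$ be the state at time $0$ of the solution started from $0$ at time $-t$. Then $Z_t$ has the law of $y_t$. Since $Ey_r=0$, the decomposition above shows that $Z_t$ is a martingale for the filtration generated by the increments in $[-t,0]$. It therefore converges in $L^p$. As in \eqref{average}, each vector $\chi=E[\xi y_r]$ satisfies
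$$
\|x_t^\chi\|_p\leq\|\xi\|_2\|Z_{r+t}-Z_t\|_p\to0 .
$$
The closed span of these vectors contains every $y_t$ almost surely, and it is invariant by the same decomposition. The noise space of $y$ is $\R^N$ by assumption, so this span is $\cH$ by Lemma \ref{Lem-noise}. Lemma \ref{Lem-compact} now gives $S_p(t+2;\cH)\leq o(1)+\frac12S_p(t;\cH)$. Thus $S_p(t;\cH)\to0$, and submultiplicativity forces $\Lambda_p<0$.
\qed

\section{Application to equations with purely delayed noise}

The constant $\kappa$ must depend on the $C_k$, because $\lambda_p-\lambda_0=p\sigma^2/2$ for $dx=\sigma x\,dW$. In this section all $C_k$ vanish, and the dependence on the coefficients disappears entirely. Let $g$ be a standard normal variable and $\gamma_p=\|g\|_p$. Then
$$
\log\gamma_0=-\tfrac12(\gE+\log2),\qquad\gamma_2=1,\qquad\gamma_4=3^{1/4}.
$$

\subsection{Universal bounds}

\begin{theorem}\label{Thm-univ}
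Assume $C_1=\dots=C_K=0$, and let $0\leq q\leq p<\infty$. For $F$ as in Theorem \ref{Thm-RH},
$$
\|F\|_p\leq(\gamma_p/\gamma_q)^{\lceil t\rceil}\|F\|_q .
$$
Consequently, for every $\phi\in\cH$,
$$
\lambda_q(\phi)\leq\lambda_p(\phi)\leq\lambda_q(\phi)+\log(\gamma_p/\gamma_q),
$$
and the same inequalities hold for $\Lambda_q$ and $\Lambda_p$.
\end{theorem}

For centred vectors and arbitrary norms, the following lemma is due to Lata{\l}a and Oleszkiewicz \cite{LO}. We need an arbitrary mean but only Hilbert norms, and in that case there is a direct proof.

\begin{lemma}\label{Lem-gauss}
Every Gaussian vector $Z$ in a separable Hilbert space, centred or not, satisfies $\|Z\|_p\leq(\gamma_p/\gamma_q)\|Z\|_q$ for $0\leq q\leq p$.
\end{lemma}

\Proof
By passing to limits, we may assume that $q>0$ and that the space has finite dimension. Let $u(b)=E|b+g|^p$. The function $t^{p/2}u(b/\sqrt t)$ solves the heat equation, so $u''+bu'=pu$. Hence $w_p(b)=\frac{d}{db}\log\|b+g\|_p$ satisfies
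$$
w_p'=1-bw_p-pw_p^2,\qquad w_p(0)=0.
$$
The difference $w=w_q-w_p$ obeys
$$
w'+(b+qw_p+qw_q)\,w=(p-q)w_p^2\geq0,
$$
so $w\geq0$ for $b\geq0$. The ratio $\|b+g\|_p/\|b+g\|_q$ is therefore largest at $b=0$. This is the one-dimensional case.

In general, let $\zeta$ be an independent standard Gaussian vector. Then $\gamma_q|Z|=\|\langle\zeta,Z\rangle\|_{L^q(\zeta)}$. Minkowski's inequality and the one-dimensional case give
$$
\gamma_q\|Z\|_p\leq\big\|\|\langle\zeta,Z\rangle\|_{L^p(Z)}\big\|_{L^q(\zeta)}\leq\frac{\gamma_p}{\gamma_q}\|\langle\zeta,Z\rangle\|_q=\gamma_p\|Z\|_q ,
$$
as required.
\qed

\noindent\textit{Proof of Theorem \ref{Thm-univ}.}
By Lemma \ref{Lem-section}, $F$ is a Gaussian vector once the noise outside an interval of length at most $1$ is frozen. Apply Lemma \ref{Lem-gauss} on each of $\lceil t\rceil$ such intervals, and then Lemma \ref{Lem-tensor}.
\qed

Combining this with Proposition \ref{Prop-beta} and Theorems \ref{Thm-rate}, \ref{Thm-class} and \ref{Thm-bound}, we obtain criteria in terms of $\beta$ alone.

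\begin{corollary}\label{Cor}
Assume $C_1=\dots=C_K=0$.
\begin{enumerate}
\item[\textnormal{(i)}] We have $\beta-\gE-\log2\leq2\Lambda_0\leq\beta$. If $\beta>\gE+\log2=1.2703\ldots$, then $|x_t^\phi|$ grows exponentially almost surely for every $\phi$ with $U(\phi)=\R^N$.
\item[\textnormal{(ii)}] For $p\geq2$ we have $\beta\leq2\Lambda_p\leq\beta+2\log\gamma_p$. If $\beta<-2\log\gamma_p$, every solution of \eqref{sdde} has a bounded $p^{\mathrm{th}}$ moment. For $p=4$ the condition is $\beta<-\frac12\log3$.
\end{enumerate}
\end{corollary}

For example, the equation $dx(t)=\sigma x(t-1)\,dW(t)$ has $H(z)=1-\sigma^2e^{-z}/z$, so $\beta e^\beta=\sigma^2$. Its almost sure rate is therefore $\log\sigma-\frac12\log\log\sigma+O(1)$ as $\sigma\to\infty$.

\subsection{Sharpness of the constants}

The recursion $x_{n+1}=g_nx_n$, with independent standard normal $g_n$, has the rates $\log\gamma_p$. An equation with constant coefficients can imitate it as closely as we wish.

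\begin{theorem}\label{Thm-sharp}
For every $p_0\geq2$ and $\delta>0$ there are $N$ and matrices $A,D$ such that the equation
$$
dx(t)=Ax(t)\,dt+Dx(t-1)\,dW(t)
$$
in $\R^N$, driven by one Wiener process, satisfies $|\Lambda_p-\log\gamma_p|\leq\delta$ for all $p\in[0,p_0]$.
\end{theorem}

The construction is given in Appendix C. It shows that no constant $\log(\gamma_p/\gamma_q)$ in Theorem \ref{Thm-univ} can be lowered. The substitution $x(t)\mapsto e^{ct}x(t)$ preserves the class of equations and shifts all rates by $c$. So the thresholds for $\beta$ in Corollary \ref{Cor} are also the best that guarantee $\Lambda_0>0$, respectively $\Lambda_p<0$, in all dimensions.

Some questions are left open. We have not found the best constant in \eqref{main} for a fixed dimension, even for $N=1$. When $C_k\neq0$, the constant $\kappa$ comes from a compactness argument and is not explicit. Finally, the proof uses \eqref{short}, so it does not cover distributed delays that reach up to the present time.

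\begin{appendix}

\section{Proof of Lemma \ref{Lem-double}}

Let $\Phi$ solve $d\Phi=A\Phi\,dt+\sum_kC_k\Phi\,dW_k$ with $\Phi(0)=I$. If $F$ has the kernels \eqref{Sform}, then for $n\geq2$
$$
\|F_n\|_2^2=\sum_{j,k}\iint_{0<s<t<1}\big\|\big(\ell^{j,k}_{s,t}\Phi(t-s)\big)_{n-2}\big\|_2^2\,ds\,dt .
$$
It is therefore enough to find $M_0\geq1$ such that
\begin{equation}\label{Phi}
\|\ell\Phi(t)\|_{(R)}\leq M_0\|\ell\Phi(t)\|_2
\end{equation}
for all $t\in[0,1]$ and all linear functionals $\ell$. The lemma then holds with $M=R^2M_0$ for these $F$, and it extends to the closure $\cS$ by Fatou's lemma.

Let $\Phi_z$ be the value at time $1$ of the solution with coefficients $z^2A$ and $zC_k$. By Brownian scaling, $\ell\Phi(z^2)$ and $\ell\Phi_z$ have the same chaos norms. The kernels of $\Phi_z$ of order $n$ are entire in $z$. They are bounded by $c^{n+1}$ locally uniformly in $z$, and live on a simplex of volume $1/n!$. Hence the entries of $\Phi_z$ are analytic functions of $z\in\R$ with values in the Hilbert space $\mathcal D=\{F:\|F\|_{(R)}<\infty\}$.

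Let $r$ be the largest dimension of the span of these entries as $z$ varies. Choose entries $b_1(z),\dots,b_r(z)$ whose exterior product is not identically zero. Every entry $b(z)$ then satisfies
\begin{equation}\label{wedge}
b\wedge b_1\wedge\dots\wedge b_r\equiv0 .
\end{equation}
Fix $z_0\in[0,1]$. If $\sum_ic_ib_i(z_0)=0$ with some $c_j=1$, replace $b_j$ by the analytic function $(z-z_0)^{-1}\sum_ic_ib_i(z)$. This preserves \eqref{wedge} and lowers by one the order of the zero of $b_1\wedge\dots\wedge b_r$ at $z_0$. After finitely many steps the $b_i(z_0)$ are linearly independent.

By \eqref{wedge}, for $z$ near $z_0$ all entries of $\Phi_z$ lie in the span of the $b_i(z)$. The Gram matrices of the $b_i(z)$ in $\mathcal D$ and in $L^2$ are continuous in $z$ and positive definite at $z_0$. So the two norms are uniformly equivalent on this span for $z$ near $z_0$. Compactness of $[0,1]$ gives \eqref{Phi}.
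\qed

\section{Proof of Lemma \ref{Lem-ball}}

The lemma is in the spirit of the dimension-free estimates of Nazarov, Sodin and Volberg \cite{NSV}. We reduce it to one complex variable by the familiar rotation of two independent Gaussian processes.

We use Cartan's estimate in the following form \cite[Chapter I, Theorem 11]{Levin}. Let $f$ be holomorphic on $|\theta|\leq4e$, with $f(0)=1$ and $|f|\leq M_1$, and let $0<\eta\leq1$. Then
\begin{equation}\label{cartan}
\log|f(\theta)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\log M_1
\end{equation}
on $|\theta|\leq2$, outside discs whose radii sum to at most $8\eta$.

We may assume $s\geq400$. Let $\Gamma=\{|F|\geq\frac12\}$ and $\Gamma'=\{|F|\leq e^{-s}\}$, with probabilities $a$ and $b$. Hypercontractivity gives $\|F\|_4\leq M$, so $a\geq1/(2M^4)$ by the Paley--Zygmund inequality. Let $W'$ be an independent copy of $W$, and put $W^\theta=W\cos\theta+W'\sin\theta$. We estimate
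$$
I=\int_0^{\pi/2}P(W\in\Gamma,\ W^\theta\in\Gamma')\,d\theta
$$
from both sides.

By Mehler's formula \cite{Janson}, the integrand equals $\sum_n\cos^n\theta\,E[(1_\Gamma)_n(1_{\Gamma'})_n]$. This is at least $ab-\sqrt{ab}\cos\theta$, and hence at least $ab/2$ when $\theta\geq\pi/2-\sqrt{ab}/2$. Therefore
\begin{equation}\label{Ilower}
I\geq\tfrac14(ab)^{3/2}.
\end{equation}

Each $F_n(W^\theta)$ is a trigonometric polynomial in $\theta$ of degree at most $n$. So the Fourier coefficients $d_j$ of the $L^2$-valued function $\theta\mapsto F(W^\theta)$ satisfy
$$
\|d_j\|_2\leq\Big\|\sum_{n\geq|j|}F_n\Big\|_2\leq Me^{-12|j|}.
$$
The variable $V=\sum_j|d_j|e^{11|j|}$ thus has $EV\leq3M$. Almost surely, $f(\theta)=\sum_jd_je^{ij\theta}$ is holomorphic and bounded by $V$ on $|\theta|<11$, and we note that $4e<11$. For each real $\theta$ we have $f(\theta)=F(W^\theta)$ almost surely.

On the event $\{W\in\Gamma,\ V\leq e^{\sqrt s}\}$, apply \eqref{cartan} to $f/f(0)$ with $M_1=e^{2\sqrt s}$ and $\eta=e^{-\sqrt s/4}$. Outside a set of $\theta\in[0,\pi/2]$ of measure at most $16\eta$, we get
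$$
\log|f(\theta)|\geq-\log2-7\sqrt s-s/2>-s .
$$
Fubini's theorem and Markov's inequality now give $I\leq16e^{-\sqrt s/4}+5Me^{-\sqrt s}$. Comparing with \eqref{Ilower}, we conclude that $b\leq c(M)e^{-\sqrt s/6}$.
\qed

\section{Proof of Theorem \ref{Thm-sharp}}

By Theorem \ref{Thm-univ}, $\Lambda_p-\log\gamma_p$ is non-increasing in $p$. It suffices to arrange that
\begin{equation}\label{goal}
\Lambda_{p_0}\geq\log\gamma_{p_0}-\delta,\qquad\Lambda_0\leq\log\gamma_0+\delta .
\end{equation}
We use parameters $q\in(0,1)$, $\ep\in(0,\frac16)$, $\eta\in(0,\frac14)$ and an integer $L$, chosen in this order. Let $N=2L$, with basis $e_0,\dots,e_{2L-1}$, and put $e_i=0$ for $i<0$ and for $i\geq2L$. Define
$$
Ae_i=\frac L\ep(e_{i+1}-e_i),\qquad De_i=\ep^{-1/2}e_{i-L}\qquad(0\leq i<2L).
$$
The drift acts as an accurate clock, so that a pulse is multiplied by one Gaussian increment in each period of length about $1+\ep$. Let $\phi=\iota e_0$ and $x=x^\phi$.

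\medskip
\noindent\textit{Step 1: a formula for the solution.}
Let $\nu$ be an auxiliary Poisson process of rate $L$, with probability $\mathbf P$ and expectation $\mathbf E$. Let $\theta_j$ be the time of its jump number $jL$, with $\theta_0=0$. The increments $\theta_{j+1}-\theta_j$ are independent and have mean $1$. Also $e^{\ep rA}e_i=\mathbf E\,e_{i+\nu(r)}$ for $0\leq i<2L$.

Write $t_j=j+\ep r_j$ and $t=n+\ep r$. The kernel of $x(t)$ of order $n$ vanishes unless $0\leq r_1\leq\dots\leq r_n\leq r$. In that case it equals
$$
e^{\ep(r-r_n)A}D\cdots De^{\ep r_1A}e_0=\ep^{-n/2}\,\mathbf E\Big[\prod_{j=1}^n1_{\{\theta_j\leq r_j<\theta_{j+1}\}}\;e_{\nu(r)-nL}\Big].
$$
Consecutive windows $[j+\ep\theta_j,\,j+\ep\theta_{j+1}]$ are at distance $1$ from each other. With $Y_j(s)=\ep^{-1/2}W(j+\ep s)$, the component of order $n$ is therefore
\begin{equation}\label{rep}
x^{(n)}(t)=\mathbf E\Big[1_{\{\theta_n\leq r<\theta_{n+2}\}}\prod_{j=1}^n\big(Y_j(\theta_{j+1}\wedge r)-Y_j(\theta_j)\big)\,e_{\nu(r)-nL}\Big].
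\end{equation}

\medskip
\noindent\textit{Step 2: the lower bound.}
Let $\Gamma_n$ be the event that $|\theta_j-j|\leq\eta$ for all $j\leq n+2$. Over $L$ steps, the walk $\theta_j-j$ is a sum of $L^2$ centred standard exponential variables divided by $L$. Consider the event that during these steps it stays within $\eta/2$ of its starting point and ends on a prescribed side of that point. By Donsker's theorem, this has probability at least some $c_\eta>0$ for all large $L$. Always prescribing the side towards $0$, we get $\mathbf P(\Gamma_n)\geq c_\eta^{\lceil(n+2)/L\rceil}$.

Take $t=n+\ep(n+\frac32)$, and let $F$ be the sum of the coordinates of $x(t)$. The variables
$$
g_j=\frac{Y_j(j+1-\eta)-Y_j(j+\eta)}{\sqrt{1-2\eta}},\qquad1\leq j\leq n,
$$
are independent and standard normal. The kernel of $F$ of order $n$ is at least $\ep^{-n/2}\mathbf P(\Gamma_n)$ when $j+\eta<r_j<j+1-\eta$ for all $j$. Hence
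$$
b:=E[Fg_1\cdots g_n]\geq\mathbf P(\Gamma_n)(1-2\eta)^{n/2}.
$$
By Lemma \ref{Lem-section}, $E[F\mid g_1,\dots,g_n]$ is affine in each $g_j$. Its part that is odd in every variable is thus $bg_1\cdots g_n$. Conditioning and taking odd parts are contractions of $L^{p_0}$, so $\|F\|_{p_0}\geq b\gamma_{p_0}^n$. Letting $n\to\infty$ gives
\begin{equation}\label{lower}
(1+\ep)\Lambda_{p_0}\geq\log\gamma_{p_0}+\tfrac12\log(1-2\eta)+L^{-1}\log c_\eta .
\end{equation}

\medskip
\noindent\textit{Step 3: the upper bound.}
We combine fractional moments with coarse graining, as is done for directed polymers \cite{Lacoin}. Let $t\geq4$. Only orders $n\leq t$ contribute to $x_t$. Put $V=\sum_{j=0}^{n+1}|\theta_{j+1}-\theta_j-1|$ and
$$
\Xi=\mathrm{osc}\big(Y_n;[\theta_n,\theta_{n+1}]\big)\prod_{1\leq j<n}|Y_j(\theta_{j+1})-Y_j(\theta_j)| ,
$$
with $\Xi=1$ if $n=0$. By \eqref{rep}, $\sup_{t-1\leq s\leq t}|x^{(n)}(s)|\leq I_1+I_2$, where
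$$
I_1=\mathbf E[\Xi;\,V>\eta^2t],\qquad I_2=\mathbf E[\Xi;\,V\leq\eta^2t,\ \ep\theta_{n+2}>t-1-n].
$$

For large $L$ we have $\mathbf E\exp(3|\theta_1-1|/\eta^2)\leq e^{1/2}$. Since $n+2\leq2t$, this gives $\mathbf P(V>\eta^2t)\leq e^{-2t}$. Also $E\,\Xi\leq2\prod_{j=1}^n(\theta_{j+1}-\theta_j)^{1/2}$. The Cauchy--Schwarz inequality yields $EI_1\leq2e^{-t}$, and so
\begin{equation}\label{I1}
EI_1^q\leq2e^{-qt}.
\end{equation}

If $V\leq\eta^2t$, then $\theta_{n+2}\leq3t$. Hence $I_2=0$ unless $n>(1-3\ep)t-1$. Interpolate the walk $\theta_j-j$ linearly, and let $\eta k_j$ be the last point of $\eta\mathbb Z$ that it has visited by time $j$. On $\{V\leq\eta^2t\}$ we have
$$
k_0=0,\qquad|\theta_j-j-\eta k_j|\leq\eta,\qquad\sum_{j=0}^n|k_{j+1}-k_j|\leq\eta t .
$$
The number of such sequences $(k_0,\dots,k_{n+1})$ is at most
$$
e^{\sqrt\eta\,t}\Big(\sum_{i\in\mathbb Z}e^{-|i|/\sqrt\eta}\Big)^{2t}=e^{o(1)t}.
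$$
Here and below, $o(1)$ tends to $0$ with $\eta$ and does not depend on $t$, $n$ or $L$.

Fix a sequence that occurs, and let $J_j$ be the interval of radius $\eta$ centred at $j+\eta k_j$. For $1\leq j<n$, let $Z_j$ be the supremum of $|Y_j(s')-Y_j(s)|$ over $s\in J_j$ and $s'\in J_{j+1}$. Let $Z_n$ be the oscillation of $Y_n$ on the convex hull of $J_n\cup J_{n+1}$. Then $\Xi\leq Z_1\cdots Z_n$ for every path of $\nu$ that produces this sequence.

For any one such path, $Z_j$ depends only on increments of $W$ within distance $2\ep\eta<\frac12$ of the $j^{\mathrm{th}}$ window. The $Z_j$ are therefore independent. With an absolute constant $c$,
$$
EZ_j^q\leq(\gamma_q^q+c\eta^{q/2})\,e^{\eta|k_{j+1}-k_j|}\quad(j<n),\qquad EZ_n^q\leq ct .
$$
Since $\gamma_q<1$, we may take $\eta$ so small that $\gamma_q^q+c\eta^{q/2}<1$. Summing over the sequences gives
\begin{equation}\label{I2}
EI_2^q\leq ct\,e^{o(1)t}\,(\gamma_q^q+c\eta^{q/2})^{(1-3\ep)t-2}.
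\end{equation}
Now sum \eqref{I1} and \eqref{I2} over $n\leq t$. Because $\log\gamma_q>-1$, we obtain for all large $L$
\begin{equation}\label{upper}
\lambda_q(\phi)\leq(1-3\ep)\log\gamma_q+o(1).
\end{equation}

\medskip
\noindent\textit{Step 4: conclusion.}
The coordinates of $e^{sA}e_0$ are linearly independent functions of $s$. So $U(\phi)$ is the range of $D$, which contains $U(\psi)$ for every $\psi\in\cH$. The only zero of $h$ is $-L/\ep<-1$. By \eqref{class},
$$
\Lambda_0\leq\Lambda_q\leq\max\{-1,\lambda_q(\phi)\}.
$$
Choose $q$ and $\ep$ small, then $\eta$ small, and finally $L$ large. Then \eqref{lower} and \eqref{upper} give \eqref{goal}.
\qed

\end{appendix}

\end{document}
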